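# The Worst-Case Ratio of the Activity Criterion for Constructing Decision Trees is $2^{L-\Theta(L^{1/3})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyakawa and Otsu proposed the activity, entropy and discriminant criteria $\Gamma_A$, $\Gamma_H$, $\Gamma_D$ for converting a decision table to a decision tree. They asked whether one can prove how these compare with the optimum and which is best. We answer this in the worst case, for exact trees of complete tables with $L$ variables, as $L\to\infty$.

The worst ratio of the number of nodes to the minimum is $2^{L-\Theta(L^{1/3})}$ for $\Gamma_A$, however ties are broken. For $\Gamma_H$ and $\Gamma_D$ it is $\Theta(2^L/L)$ under the best tie-breaking. The lower bound for $\Gamma_A$ extends to every criterion which never selects a variable that has the worst possible entropy and discriminant values and less than maximum activity. We also show that, over tables having a tree with at most $s$ leaves, the largest tree built by $\Gamma_A$ has $2^{L-\Theta(L/\log^2 s)}$ nodes, provided $L^2\le s\le 2^{\sqrt L/\log L}$.

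## 1. Introduction

A complete decision table assigns an action to each of the $2^L$ combinations of $L$ binary conditions. A decision tree finds the action by testing conditions one at a time. A tree with the fewest nodes can be computed by dynamic programming in $O(L3^L)$ operations [ScS76]. A cheaper way is the variable selection method (VSM), which picks the first test by some criterion and treats the two resulting subtables recursively.

Miyakawa and Otsu [MiO] studied three criteria, each requiring $O(L^22^L)$ operations. The criterion $\Gamma_A$ selects a variable of maximum activity (cf. [MTG80]), a quantity now usually called influence. The criteria $\Gamma_H$ and $\Gamma_D$ use conditional entropy and between-action variance. The formal properties established in [MiO] do not rank the three. Their experiments gave average ratios to the optimum of 1.03 for $\Gamma_A$ and 1.05 for the other two.

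The closest later work is that of Blanc, Lange and Tan [BLT20]. They constructed tables with trees of size $\Theta(L)$ on which $\Gamma_A$ builds $2^{\Omega(L)}$ nodes. This places the worst-case ratio between $2^{\Omega(L)}$ and the trivial $2^L$. They also bounded the size of the tree when it may err on a fraction of the table, and Soltani Moakhar et al. [SGBH26] gave bounds of that kind for product distributions. For entropy-like criteria, Blanc, Lange, Qiao and Tan [BLQT21] obtained strong lower bounds from addressing functions whose address bits are parities.

In this paper we show that the worst-case ratio of $\Gamma_A$ is $2^{L-\Theta(L^{1/3})}$. Thus the base of the exponential is exactly 2, and yet $\Gamma_A$ always saves a superpolynomial factor over the trivial bound. The criteria $\Gamma_H$ and $\Gamma_D$ may save only a linear factor. Since [MiO] found the properties of $\Gamma_A$ and of the other two to be complementary, it is natural to try combining them. We give a single table on which every combination in a wide class has ratio $2^{L-O(L^{1/3})}$.

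Our upper bound follows the plan of [BLT20], in which the inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05] makes a potential decrease. We use a different potential. The main work is the lower bound. It uses parities and a variant of the tribes function of Ben-Or and Linial [BeL85]; parities and tribes also appear in the constructions of [BLT20]. The new difficulty is that we can afford to lose only $O(L^{1/3})$ in the exponent. So almost every variable must be tested, including the auxiliary variables introduced to mislead the criterion.

## 2. Definitions and Preliminaries

Logarithms are to base 2. Probabilities refer to uniformly random values of the free variables.

### 2.1. Tables, fixations and trees

An $L$-ary *table* is a mapping $f$ from $\{0,1\}^L$ to a finite set of actions. Its input vectors are called *rules*. A *fixation* $\alpha$ gives values to some variables and leaves the others *free*. The resulting subtable is denoted by $f\alpha$. We write $\alpha i^b$ for $\alpha$ extended by $x_i=b$.

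The *cost* $|T|$ of a decision tree is its number of internal nodes. Let $s(f)$ be the least number of leaves of a tree for $f$. The minimum cost is then $s(f)-1$, and $s(f\alpha)\le s(f)$.

The VSM makes a leaf if the current subtable is constant. Otherwise it tests the free variable selected by a criterion $\Gamma$. We regard the tie-breaking rule as part of $\Gamma$, denote the resulting tree by $T_\Gamma[f]$, and identify each node with its fixation. The *worst-case ratio* is

$$R_\Gamma(L)=\max_f \frac{|T_\Gamma[f]|}{s(f)-1},$$

where $f$ ranges over the nonconstant $L$-ary tables. Our upper bounds allow any number of actions. Our lower bounds use two.

### 2.2. The three criteria and their combinations

Let $x^i$ be $x$ with its $i$-th bit complemented. The (relative) *activity* of $i$ is

$$I_i(f)=\Pr[f(x)\ne f(x^i)].$$

The criterion $\Gamma_A$ maximizes $I_i$. The criterion $\Gamma_H$ minimizes the conditional entropy $H_i$ of the action given $x_i$. The criterion $\Gamma_D$ maximizes the variance $\sigma_{Bi}^2$ of $\mathrm E[x_i\mid f(x)]$.

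Call $i$ *balanced* if each action occurs equally often with $x_i=0$ and with $x_i=1$, that is, if $x_i$ and $f(x)$ are independent. The balanced variables are exactly those for which $H_i$ takes its worst possible value, the entropy of $f(x)$. They are also exactly those with $\sigma^2_{Bi}=0$ [MiO, Note 3.3 and Lemma 3.5].

A criterion is *admissible* if it never selects a variable which is both balanced and of less than maximum activity. Compared with such a variable, a most active one is strictly better for $\Gamma_A$ and at least as good for the other two criteria. We put no limit on the computation used by an admissible criterion.

**Example 2.1.** The following criteria are admissible:

1. $\Gamma_A$ with any tie-breaking;
2. $\Gamma_H$ or $\Gamma_D$ with ties broken by maximum activity;
3. maximization of any score which is strictly increasing in $I_i$, nonincreasing in $H_i$ and nondecreasing in $\sigma^2_{Bi}$;
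4. any rule which switches among these from node to node.

### 2.3. Existence of an active variable

We use the following result [OSSS05, Theorem 1.1]. Suppose a tree computes a $\{0,1\}$-valued function $g$ and tests variable $i$ with probability $\delta_i$. If $q=\Pr[g=1]$, then

$$4q(1-q)\le\sum_i\delta_i I_i(g). \tag{1}$$

Put $\varepsilon(f)=\min_a\Pr[f\ne a]$, the minimum being over actions.

**Lemma 2.2.** *If $f$ is nonconstant, then $\max_i I_i(f)\ge 2\varepsilon(f)/\log s(f)$.*

*Proof.* Take a minimum tree for $f$ and put $q_a=\Pr[f=a]$. Apply (1) to the indicator of each action and add. Two rules with different actions differ in exactly two indicators, so

$$4\varepsilon(f)\le 4\sum_a q_a(1-q_a)\le 2\sum_i\delta_iI_i(f).$$

The sum $\sum_i\delta_i$ is the average depth of the tree. This equals the entropy of the leaf reached, which is at most $\log s(f)$. □

## 3. An upper bound for the activity criterion

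Let $\Delta\ge2$ and $s(f)\le2^\Delta$, and put $\theta=1-1/\Delta$. Fix a minimum tree for $f$. For each of its leaves $\ell$, let $p_\ell(\alpha)$ be the probability that a random rule consistent with $\alpha$ reaches $\ell$. Define

$$Z(\alpha)=\min_a\sum_{\ell:\ \mathrm{action}(\ell)\ne a}p_\ell(\alpha)^\theta .$$

Then

$$\varepsilon(f\alpha)\le Z(\alpha)\le 2\,\varepsilon(f\alpha)^\theta. \tag{2}$$

The left inequality follows from $p\le p^\theta$. For the right one, take a most frequent action of $f\alpha$, and use concavity together with $s(f)^{1-\theta}\le2$.

**Lemma 3.1.** *If $f\alpha$ is nonconstant and $i$ has maximum activity in it, then*

$$\tfrac12\bigl(Z(\alpha i^0)+Z(\alpha i^1)\bigr)\le\Bigl(1-\frac1{4\Delta^2}\Bigr)Z(\alpha).$$

*Proof.* Let $a$ attain the minimum in $Z(\alpha)$. Let $S$ be the set of leaves whose action is not $a$ and whose path tests $i$. Whenever $f(x)\ne f(x^i)$, at least one of $x,x^i$ reaches a leaf in $S$. By Lemma 2.2,

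$$\sum_{\ell\in S}p_\ell(\alpha)\ge \tfrac12I_i(f\alpha)\ge\varepsilon(f\alpha)/\Delta .$$

Subadditivity of $p\mapsto p^\theta$ and (2) give

$$\sum_{\ell\in S}p_\ell(\alpha)^\theta\ge\varepsilon(f\alpha)^\theta/\Delta\ge Z(\alpha)/(2\Delta).$$

Bound $Z$ at both children by using the same action $a$. Terms outside $S$ do not change. For $\ell\in S$, the probability $p_\ell$ is doubled at one child and is zero at the other. The average of its term is therefore multiplied by $2^{\theta-1}=2^{-1/\Delta}\le1-1/(2\Delta)$. The assertion follows. □

**Theorem 3.2.** *Let $L\ge2$, $\Delta\ge2$ and $s(f)\le2^\Delta$. Under any tie-breaking,*

$$|T_{\Gamma_A}[f]|\le 2^{L+3-L/(8\Delta^2)}.$$

*Proof.* Let $W_d$ be the sum of $2^{-d}Z(\alpha)$ over the nodes of depth $d$ in $T_{\Gamma_A}[f]$. By (2) and Lemma 3.1, $W_d\le2e^{-d/(4\Delta^2)}$. An internal node of depth $d$ has $Z(\alpha)\ge\varepsilon(f\alpha)\ge2^{d-L}$. Hence there are at most $2^LW_d$ such nodes.

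Put $u=\lceil L/(8\Delta^2)\rceil\le L/2$. Fewer than $2^{L-u}$ nodes have depth less than $L-u$. For $L-u\le d<L$ we have $d/(4\Delta^2)\ge u-1$. Thus the cost is at most

$$2^{L-u}+u2^{L+1}e^{1-u}=2^{L-u}\bigl(1+2e\,u(2/e)^u\bigr)\le 8\cdot2^{L-u},$$

since $u(2/e)^u\le1.2$. □

## 4. Tables which mislead the criteria

Our table consists of $k$ *stages*, with about $m^2$ variables per stage. A search through *gates* chooses one stage. A *pointer* then chooses one group of $O(m)$ variables in that stage, and the parity of the group determines the action. A good tree therefore needs only a small part of one stage.

The criterion will instead test all variables of the first stage, then all of the second, and so on. Two devices keep the fraction of paths doing so as large as $2^{-O(k)}$, while leaving almost no variable untested.

First, the gates are arranged in levels. Gates at high levels rarely open, but they are few, so the average loss per gate is a constant factor. Second, the gate and pointer variables of each stage are placed in the groups of the next stage, so they too must be tested.

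### 4.1. Functions of small depth and small activities

**Lemma 4.1.** *Let $1\le w\le t$ be integers, let $\tau=2^{-w}$, and assume $t\tau\le1/4$. There is a function $F_{w,t}$ on $t$ disjoint blocks of $w+1$ variables, with values in $\{0,1,\dots,t\}$, such that:*

*(a) it has a tree of depth at most $9t$;*

*(b) complementing a whole block does not change its value;*

*(c) each value $1,\dots,t$ has probability between $\tau/2$ and $\tau$;*

*(d) every activity is at most $3\tau$.*

*Proof.* Examine the blocks in order. Read the bits of a block until one differs from its first bit. If the whole block is constant, stop and output its number. If no block is constant, output 0. Call this function $F'$. Define $F_{w,t}$ by the same procedure, except that it stops with output 0 if it is about to read more than $9t$ bits. Then (a) and (b) hold.

Each bit read, other than the first of a block, differs from that first bit with conditional probability $1/2$. The procedure ends at the latest at the $t$-th such difference. If it is cut off, the uncut procedure reads more than $8t$ non-first bits and meets fewer than $t$ differences among the first $8t$ of them. By Hoeffding's inequality, the cutoff has probability at most

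$$\Pr[\mathrm{Bin}(8t,1/2)\le t]\le e^{-9t/4}\le2^{-3t}\le\tau/4 .$$

For $j\ge1$ we have $\Pr[F'=j]=\tau(1-\tau)^{j-1}\in[3\tau/4,\tau]$. The cutoff only changes values to 0, which gives (c).

Complementing one variable can change $F'$ only if its block is constant before or after the change. This has probability at most $2\tau$. The cutoff adds at most $2\cdot\tau/4$, which gives (d). □

Let $m$ be a power of 4. Put

$$n=\sqrt m,\qquad w_i=9+\log m+14i,\qquad \tau_i=2^{-w_i}=\frac{2^{-14i}}{512m}\qquad(0\le i\le n).$$

Every $w_i$ is odd. We take $m$ so large that

$$w_n\le15\sqrt m,\qquad 516(w_n+1)\le m,\qquad m\le2^n. \tag{3}$$

Put $t_i=\max(m2^{-i},w_i)$ for $i<n$, and $t_n=1$. These are integers, and

$$m2^{-i}\le t_i\le m\quad(0\le i\le n),\qquad \sum_{i<n}t_i\le 2m+nw_n\le17m. \tag{4}$$

For $i<n$, a *gate of level $i$* is the indicator of $F_{w_i,t_i}\ne0$. A *gate of level $n$* is a conjunction of $w_n$ variables, which we count as one block. Level $n$ is needed only when the minimum tree is to be very small.

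**Lemma 4.2.** *A gate $g$ of level $i$ has the following properties.*

*(a) $t_i\tau_i/2\le\Pr[g=1]\le t_i\tau_i\le m\tau_i$.*

*(b) Every activity of $g$ is at most $3\tau_i$.*

*(c) If $t_i\tau_i/4<\Pr[g\alpha=1]\le1/2$, then some variable has activity at least $\tau_i/18$ in $g\alpha$.*

*Proof.* Let $i<n$. Parts (a) and (b) follow from Lemma 4.1. In (c) we have $\log s(g\alpha)\le9t_i$, so Lemma 2.2 gives activity at least $2(t_i\tau_i/4)/(9t_i)=\tau_i/18$.

A gate of level $n$ has probability $\tau_n$ and activities $2\tau_n$. Any nonconstant subtable of it is a conjunction of at most $w_n$ variables, with activities at least $2\tau_n$. □

### 4.2. Construction of the table

Let $L\ge m^2$ and $k=2\lceil L/(2m^2)\rceil$. Then $k$ is even and $km^2/2\le L\le km^2$.

**Gates.** For $1\le r<k$, let $\nu(r)$ be the largest $i\le n$ such that $2^i$ divides $r$. Take a gate $g_r$ of level $\nu(r)$.

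**Pointers.** Put $m_p=m$ for $1\le p<k$, and $m_k=258(w_0+1)\le m$. For each $p$ take a copy of $F_{w_0,128m_p}$. Divide its nonzero values into $2m_p$ classes of 64, named by the pairs $(j,b)\in\{1,\dots,m_p\}\times\{0,1\}$. The pointer $\pi_p$ is the name of the class of the value, or 0 if the value is 0. By Lemma 4.1,

$$\frac1{16m}\le\Pr[\pi_p=(j,b)]\le\frac1{8m},\qquad I_u(\pi_p)\le3\tau_0\ \text{ for all }u. \tag{5}$$

All gates and pointers have disjoint sets of variables. Let $C_p$ consist of the variables of $\pi_p$ and, if $p<k$, those of $g_p$. It has at most $129m$ blocks, so $|C_p|\le m^2/4$ by (3). Add new variables, called *fillers*, to bring the total to $L$. Their number lies between $km^2/4$ and $km^2$.

**Groups.** Stage $p$ has $m_p$ groups $G_{p,1},\dots,G_{p,m_p}$, whose union is denoted by $D_p$. For each $p<k$, distribute the blocks of $C_p$ as evenly as possible among the groups of stage $p+1$, keeping each block whole. Distribute the fillers as evenly as possible among the groups of stages $1,\dots,k-1$. Thus

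$$C_p\subseteq D_{p+1}\quad(p<k),$$

and $D_1,\dots,D_k,C_k$ partition the variables.

Each group has at most $3m$ variables. Indeed, a group before the last stage receives at most 129 blocks and between 1 and $2m$ fillers. Since $k-1$ is odd, all blocks of $C_{k-1}$ have size $w_0+1$. So a group of the last stage has at most $\lceil129m/m_k\rceil(w_0+1)\le m$ variables.

**Search.** Define $J(x)\in\{1,\dots,k\}$ as follows.

1. Set $c=0$.
2. While $c+2^n<k$ and $g_{c+2^n}(x)=1$, add $2^n$ to $c$.
3. For $i=n-1,\dots,0$: if $c+2^i<k$ and $g_{c+2^i}(x)=1$, add $2^i$ to $c$.
4. Return $J=c+1$.

**Actions.** Put $h_p(x)=0$ if $\pi_p(x)=0$, and

$$h_p(x)=b\oplus\bigoplus_{y\in G_{p,j}}x_y\qquad\text{if }\pi_p(x)=(j,b).$$

The table is $f(x)=h_{J(x)}(x)$.

**Note 4.3.** The search builds $J-1$ as a multiple of $2^n$ followed by $n$ binary digits. This gives three facts.

(i) When $g_r$ is evaluated, $c=r-2^{\nu(r)}$, and so $J>r-2^{\nu(r)}$. The answer 1 implies $J>r$, and the answer 0 implies $J\le r$.

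(ii) Each result $p$ comes from exactly one sequence of answers, called the *route* to $p$. The route contains $g_{p-1}=1$ if $p>1$, and $g_p=0$ if $p<k$.

(iii) Along a route the levels never increase, and they strictly decrease after an answer 0.

**Lemma 4.4.** $s(f)\le L\,2^{1308m}$.

*Proof.* Step 2 can be carried out by reading conjunction variables until the first 0, which gives at most $L$ outcomes. After that we evaluate at most one gate of each lower level, one pointer and one group. By (4) this takes at most $9\cdot17m+9\cdot128m+3m=1308m$ further tests. □

### 4.3. Order of selection

A fixation $\alpha$ is *in stage $p$* if

- all variables of $D_1,\dots,D_{p-1}$ are fixed,
- some variable of $D_p$ is free, and
- all variables of $C_p,\dots,C_k$ are free.

It is *final* if its set of free variables is exactly $C_k$. Put

$$q_r(\alpha)=\Pr[g_r\alpha=1],\qquad \eta_r=t_{\nu(r)}\tau_{\nu(r)}/4 .$$

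We call $\alpha$ *live* if $q_r(\alpha)>\eta_r$ for all $1\le r<k$.

Throughout this subsection $\alpha$ is live and in stage $p$, and probabilities are conditioned on $\alpha$. Let $M$ be the maximum activity in $f\alpha$. For $p\ge2$ put $q=q_{p-1}(\alpha)>0$ and $i=\nu(p-1)$. For $p=1$ put $q=1$ and read $g_0$ as the constant 1.

The gates $g_1,\dots,g_{p-2}$ are completely fixed. Since $\alpha$ is live, they all equal 1. Hence $J\ge p-1$ by Note 4.3(ii). The gates $g_p,\dots,g_{k-1}$ are completely free. So only $g_{p-1}$ can be partly fixed.

Let $E$ be the event that all gates answered 0 on the route to $p$ have value 0. These gates have indices at least $p$ and distinct levels. Therefore

$$\Pr[E]\ge1-\sum_j m\tau_j\ge1/2 .$$

If $E$ holds, the search follows the route to $p$ unless $g_{p-1}=0$. Thus

$$\text{on }E:\qquad J=p\ \text{ if }g_{p-1}=1,\qquad J=p-1\ \text{ if }g_{p-1}=0. \tag{6}$$

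The second conclusion needs only those gates of $E$ which precede $g_{p-1}$ on the route. Their levels exceed $i$. Consequently, for $p\ge2$,

$$\Pr[J\ge p]\le q+\sum_{j>i}m\tau_j\le q+2^{-13}m\tau_i. \tag{7}$$

**Lemma 4.5.** *We have $M\ge q/(32m)$. If $1<p<k$, we also have $M\ge\tau_i/576$.*

*Proof.* Let $y$ be a free variable of $D_p$, say $y\in G_{p,j}$. Complementing $y$ changes neither $E$ nor $\pi_p$. The event that $E$ holds and $g_{p-1}(x)=1$ has probability at least $q/2$. Fix all variables except those of $\pi_p$ so that this event holds. The parities of the groups of stage $p$ are then determined, and so is $h_{p-1}$ when $p>1$, both at $x$ and at $x^y$.

If $g_{p-1}(x^y)=1$, then $f(x)\ne f(x^y)$ whenever $\pi_p$ is $(j,0)$ or $(j,1)$. If $g_{p-1}(x^y)=0$, then $f(x^y)=h_{p-1}(x^y)$ by (6), and one of these two pointer values makes $f(x)$ different from it. In either case (5) gives a difference with probability at least $1/(16m)$. Hence $I_y(f\alpha)\ge q/(32m)$.

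Now let $1<p<k$. If $q>1/2$, the first bound gives $M\ge1/(64m)\ge\tau_i$. Otherwise Lemma 4.2(c) gives a variable $y$ of activity at least $\tau_i/18$ in $g_{p-1}\alpha$. With probability at least $\tau_i/36$, the event $E$ holds and $g_{p-1}(x)\ne g_{p-1}(x^y)$. Then one of $x,x^y$ takes its action from $h_{p-1}$ and the other from $h_p$.

Again fix all variables except those of $\pi_p$. For each of the $m$ values of $j$, one of $(j,0),(j,1)$ makes the two actions differ. By (5) they differ with probability at least $1/16$. Hence $I_y(f\alpha)\ge\tau_i/576$. □

**Lemma 4.6.** *Every $u\in C_p\cup\dots\cup C_k$ has $I_u(f\alpha)<M$. If $k\le2^n$, every such $u$ is also balanced in $f\alpha$.*

*Proof.* Let $u\in C_r$ with $r\ge p$, and put $P=\Pr[J\ge p]$. For $r<k$ let $V_r$ be the probability that the search evaluates $g_r$. This event depends only on the other gates. Complementing $u$ can change the action only in the following cases.

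1. The variable $u$ belongs to $\pi_r$, we have $J=r$, and $\pi_r$ changes. This has probability at most $3\tau_0P$.
2. The variable $u$ belongs to $g_r$, this gate is evaluated, and its value changes. This has probability at most $3\tau_{\nu(r)}V_r$.
3. We have $J=r+1$, and $\pi_{r+1}$ chooses the group containing $u$. By Note 4.3(ii), $\Pr[J=r+1]\le V_r\,m\tau_{\nu(r)}$. By (5) this case has probability at most $\tau_{\nu(r)}V_r/4$.

Here we used that $\pi_r$, $g_r$ and $\pi_{r+1}$ are completely free, and that $J$ does not depend on pointer variables. Thus

$$I_u(f\alpha)\le3\tau_0P+4\tau_{\nu(r)}V_r, \tag{8}$$

where the last term is absent for $r=k$.

The first bound of Lemma 4.5 says $M\ge16\tau_0q$. If $p=1$, then (8) is at most $7\tau_0<M$. If $p=k$, then $r=k$ and $P\le q$, so (8) is at most $3\tau_0q<M$.

Let $1<p<k$. If $r<k$ and $\nu(r)>i$, the last term of (8) is at most $4\cdot2^{-14}\tau_i$. If $r<k$ and $\nu(r)\le i$, then $p-1<r$ are both multiples of $2^{\nu(r)}$. By Note 4.3(i), evaluation of $g_r$ then implies $J\ge p$. So $V_r\le P$, and the last term is at most $4\tau_0P$.

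In all these cases (7) and Lemma 4.5 give

$$I_u(f\alpha)\le7\tau_0P+4\cdot2^{-14}\tau_i\le7\tau_0q+5\cdot2^{-14}\tau_i\le\Bigl(\frac7{16}+\frac{5\cdot576}{2^{14}}\Bigr)M<M .$$

Finally assume $k\le2^n$. Then there is no gate of level $n$. Complementing a whole block preserves all gates and pointers by Lemma 4.1(b). It also preserves all group parities, since blocks have even size and are not split between groups. The block of $u$ is completely free. Complementing it is therefore an action-preserving bijection between the rules of $f\alpha$ with $x_u=0$ and those with $x_u=1$. □

### 4.4. Number of nodes

**Theorem 4.7.** *Let $m$ be a sufficiently large power of 4, let $L\ge m^2$, and put $k=2\lceil L/(2m^2)\rceil$. There is a two-action $L$-ary table $f$ with $s(f)\le L\,2^{1308m}$ such that*

$$|T_\Gamma[f]|\ge2^{L-26k-O(\log^2m)}$$

*for $\Gamma=\Gamma_A$ with any tie-breaking. If $k\le2^{\sqrt m}$, the same table satisfies this bound for every admissible $\Gamma$. The implied constant is absolute.*

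*Proof.* Take the table of Section 4.2. The bound on $s(f)$ is Lemma 4.4.

The root of $T_\Gamma[f]$ is in stage 1, and it is live by Lemma 4.2(a). A live node in stage $p$ is internal, because $M>0$. By Lemma 4.6 its test variable lies outside $C_p\cup\dots\cup C_k$. Its children are in stage $p$ unless the test fixes the last free variable of $D_p$. In that case they are in stage $p+1$ if $p<k$, since $C_p\subseteq D_{p+1}$ is still free, and they are final if $p=k$.

Walk down from the root, choosing children uniformly at random. Stop at the first node which is final or not live. By the preceding paragraph, the walk always reaches such a node. Put

$$\Phi(\alpha)=\prod_{r=1}^{k-1}\max\bigl(0,\ q_r(\alpha)-\eta_r\bigr).$$

The gates have disjoint variables, so a test changes at most one factor. Each $q_r(\alpha)$ is the average of its values at the two children. By convexity, $\Phi(\alpha)$ is at most the average of $\Phi$ at the children. Moreover $\Phi\le1$, and $\Phi=0$ at nodes which are not live. Hence the walk ends at a live final node with probability at least

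$$\Phi(\text{root})\ge\prod_{r=1}^{k-1}\eta_r .$$

By (4), $\eta_r\ge2^{-11-15\nu(r)}$. Also $\sum_{r<k}\nu(r)\le\sum_{j\ge1}k/2^j=k$. So the product is at least $2^{-26k}$.

Every final node has depth $L-|C_k|$. There are therefore at least $2^{L-|C_k|-26k}$ live final nodes. Each is internal, since there $J=k$ and the free pointer $\pi_k$ can produce either action. Finally,

$$|C_k|=128\cdot258\,(w_0+1)^2=O(\log^2m).\qquad\square$$

## 5. Worst-case performance of the criteria

### 5.1. The activity criterion and admissible criteria

**Theorem 5.1.** *There is a constant $c$ such that, for all sufficiently large $L$ and any tie-breaking,*

$$2^{L-cL^{1/3}}\le R_{\Gamma_A}(L)\le2^{L+5-0.94L^{1/3}} .$$

*The lower bound holds for every admissible criterion, on one two-action table which depends only on $L$.*

*Proof.* For a nonconstant $f$ put $\Delta=\max(2,\log s(f))$. Then $s(f)-1\ge2^{\Delta-2}$. By Theorem 3.2 the ratio is at most $2^{L+5-\Delta-L/(8\Delta^2)}$. The inequality of arithmetic and geometric means gives

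$$\frac\Delta2+\frac\Delta2+\frac L{8\Delta^2}\ge3(L/32)^{1/3}\ge0.94L^{1/3}.$$

For the lower bound, let $m$ be the largest power of 4 not exceeding $L^{1/3}$. Then $k\le2L/m^2\le32L^{1/3}$, which is at most $2^{\sqrt m}$ for large $L$. By Theorem 4.7 every admissible criterion has ratio at least

$$2^{L-26k-1308m-\log L-O(\log^2m)}=2^{L-O(L^{1/3})}.\qquad\square$$

Other choices of $m$ show that Theorem 3.2 has the right form already for trees of quadratic size.

**Theorem 5.2.** *Let $L$ be sufficiently large and $L^2\le s\le2^{\sqrt L/\log L}$. Under any tie-breaking, the maximum of $|T_{\Gamma_A}[f]|$ over $L$-ary tables with $s(f)\le s$ is*

$$2^{L-\Theta(L/\log^2s)}.$$

*There is a constant $c'$ such that, if also $\log s\ge c'\log^2L$, the lower bound holds for every admissible criterion.*

*Proof.* In this range $L/\log^2s\ge\log^2L$. So Theorem 3.2 with $\Delta=\log s$ gives the upper bound.

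Let $m$ be the largest power of 4 not exceeding $(\log s)/2616$. It tends to infinity with $L$, and $m^2\le L$. The table of Theorem 4.7 has $s(f)\le L\sqrt s\le s$. Both $k$ and $\log^2m$ are $O(L/\log^2s)$, which gives the lower bound.

If $\log s\ge c'\log^2L$ with $c'=4\cdot2616$, then $m\ge\log^2L$. Hence $k\le L\le2^{\sqrt m}$, and the last part of Theorem 4.7 applies. □

### 5.2. The entropy and discriminant criteria

The next table is a variant of the addressing function of [BLQT21]. We hide all address bits with one common variable and add a parity branch, which gives the exact order of the ratio.

**Lemma 5.3.** *For $L\ge4$ there is a two-action $L$-ary table with $s(f)\le16L$ on which $\Gamma_H$ and $\Gamma_D$ build at least $2^{L-2}$ leaves under any tie-breaking.*

*Proof.* Let $d\ge1$ be the least integer with $2^d+d+2\ge L$, and put $N=L-d-2$. Then $2^{d-1}\le N\le2^d$. Choose a surjection $\varphi:\{0,1\}^d\to\{1,\dots,N\}$. The variables are $z_0,\dots,z_{d+1}$ and $y_1,\dots,y_N$. With $v_j=z_j\oplus z_0$, define

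$$f=\begin{cases}y_{\varphi(v_1,\dots,v_d)}&\text{if }v_{d+1}=0,\\ v_1\oplus\dots\oplus v_d&\text{if }v_{d+1}=1.\end{cases}$$

Testing all $z_j$ first gives $s(f)\le2^{d+3}\le16L$.

Suppose no $z_j$ has been fixed. Complementing all of them preserves the action, so each is balanced. A free $y_j$ is not balanced, because changing it from 0 to 1 strictly increases the probability of action 1. Thus both criteria test all $y_j$ first.

Each of the resulting $2^N$ subtables becomes a parity of $d$ variables under $z_0=0$, $z_{d+1}=1$. It therefore needs at least $2^d$ leaves. The total is at least $2^{N+d}=2^{L-2}$. □

A variable is *essential* if its activity is positive.

**Theorem 5.4.** *Let $\Gamma$ be $\Gamma_H$ or $\Gamma_D$. Under any tie-breaking, $R_\Gamma(L)=\Omega(2^L/L)$. If ties are broken in favor of essential variables, then $R_\Gamma(L)=\Theta(2^L/L)$.*

*Proof.* The lower bound follows from Lemma 5.3. A nonessential variable is balanced, so it can be best only when all variables tie. With the stated tie-breaking it is never selected. If $f$ has $h$ essential variables, the cost is then at most $2^h-1$, while every tree has cost at least $h$. The ratio is at most $(2^h-1)/h\le(2^L-1)/L$. □

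## 6. Discussions and Conclusions

For large $L$, the worst-case analysis ranks the criteria in the same order as the experiments of [MiO]. The entropy and discriminant criteria, with their best tie-breaking, agree up to a constant factor. The activity criterion is better than both by a factor $2^{\Theta(L^{1/3})}$. Our constants are large, so these results do not predict the performance on small or typical tables.

The results also limit what can be gained by repairing or mixing the criteria. Of the three desirable properties examined in [MiO], $\Gamma_A$ lacks only the guaranteed selection of a quasi-decisive variable, one for which exactly one of the two subtables is constant. Such a variable has maximum activity [MiO, Lemma 4.15], so a tie-breaking rule supplies the missing property. By Theorem 5.1 the ratio remains $2^{L-\Theta(L^{1/3})}$. A criterion with ratio $2^{L-\omega(L^{1/3})}$ must sometimes select a variable which is independent of the action and is not most active.

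We have not determined the constant in front of $L^{1/3}$. We also do not know whether the lower bound of Theorem 5.2 holds for all admissible criteria when $s$ is polynomial in $L$.
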